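\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ratio}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{Synthesizing Optimal Systems for Ratio Objectives\\ with a Single Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the synthesis theorem of von Essen and Jobstmann: a system that meets a safety specification with probability one and minimizes the expected long-run ratio of two costs can be constructed in polynomial time. The specifications are deterministic finite automata with non-negative integer costs. The environment is a finite labeled Markov decision process with rational probabilities, and numbers are written in binary.

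The usual approach first shows that memoryless strategies suffice. It then splits the process into end components, solves each of them, and combines the results.

In this paper, we replace these steps by one linear program with one variable per state. It describes a discounted problem in which the denominator cost, increased by a small amount, plays the role of time. Choosing any tight constraint in each state gives a strategy that is optimal among all strategies. The argument makes no assumption on the chain structure, and it allows zero denominators and infinite values.
\end{abstract}

\section{Introduction}

A logical specification says which systems are correct, and a quantitative specification says which of the correct systems are preferable. A ratio objective expresses such a preference as a trade-off, e.g., between the requests a server receives and the requests it handles. Von Essen and Jobstmann~\cite{EJ11} showed that, for a safety specification and a ratio objective, a system with optimal average behavior in a probabilistic environment can be synthesized in polynomial time.

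In this paper we give a simpler proof of their theorem. As in the original, the problem is first translated into a Markov decision process (MDP) with a numerator cost $c$ and a denominator cost $d$. The difficulty is to solve this MDP. Different runs may settle in parts with different ratios, either cost may vanish in such a part, and the optimal value may be infinite.

The idea is to regard $d+\eps$ as the duration of a step and to discount at rate $\eps$ per unit of time. The result is an ordinary discounted problem, which is solved by one linear program. A state with a single self-loop gets the value $c/(d+\eps)$. As $\eps\to0$, this tends to $c/d$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$ that the ratio objective prescribes. The added $\eps$ also drives the proof. Summing the constraints along $n$ steps of a run leaves a random error $o(n)$, and the added time $\eps n$ absorbs this error, however rarely the run pays a cost.

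The proof consists of a product construction and three lemmas. It uses three textbook facts from probability and the polynomial-time solvability of linear programs, all stated in Section~\ref{sec:prelim}. It uses no lemma of~\cite{EJ11} and no theorem on optimal strategies in MDPs.

\paragraph{Related Work.}
The ratio objective comes from Bloem et al.~\cite{BGHJ}, and average-case synthesis from Chatterjee et al.~\cite{CHJS}. In~\cite{EJ11}, the existence of pure memoryless optimal strategies is obtained by adapting Gimbert's theorem on submixing payoffs~\cite{Gim} to infinite values. The strategies are computed by a fractional linear program, which is presented for unichain MDPs; for the general case the authors refer to de Alfaro's end components~\cite{dA}. This approach is developed further in~\cite{EJ12,EJPV}. Guck et al.~\cite{GHHKT} and Chen et al.~\cite{CYLY} treat related ratio problems, under assumptions that make the accumulated denominator diverge. They too decompose into end components, solve a program for each, and then solve a further problem to choose among them. Our proof needs neither the submixing theorem nor the decomposition, and it does not search for parts of value $0$ or $\infty$.

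The tools we use are not new. The linear program for discounted MDPs is classical (cf.~\cite{Put}). Blackwell~\cite{Bla} showed that one strategy is optimal for all small discount rates. Explicit thresholds obtained from root bounds appear in~\cite{AM,GP,GGK}, and our Lemma~\ref{lem:lp} follows that method. Denardo~\cite{Den} studied small interest rates when steps have different durations, and Weeda~\cite{Wee} considered instantaneous actions. Adding a large multiple of one coefficient of a value expansion to the next is a standard device for multichain MDPs~\cite[Ch.~9]{Put}. Viewing values along a run as a submartingale is also standard (cf.~\cite{GK}).

The closest work is that of Gimbert and Zielonka~\cite{GZ07,GZ10}, who obtain priority mean-payoff objectives as limits of discounted ones with state-dependent rates of different orders. Our rate $\eps d+\eps^2$ per step borrows this idea. However, their payoffs are bounded and ignore steps of non-dominant priority in both the numerator and the denominator. The ratio objective must count the numerator cost of steps with $d=0$, and it can be infinite. What we add is a choice of discounting that fits this objective, and a direct proof that it yields a strategy that is optimal against all others.

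\section{Preliminaries}
\label{sec:prelim}

\paragraph{Ratio objective.}
Given a sequence $(c_0,d_0)(c_1,d_1)\dots$ of pairs of non-negative integers, its \emph{ratio} is
\[
\ratio=\lim_{m\to\infty}\liminf_{l\to\infty}
\frac{\sum_{i=m}^{l}c_i}{1+\sum_{i=m}^{l}d_i}\;\in[0,\infty].
\]
We write $C_n=\sum_{i<n}c_i$ and $D_n=\sum_{i<n}d_i$. If $C_n$ is bounded, then $c_i=0$ for all large $i$. If $C_n\to\infty$, then the inner limit does not depend on $m$. Hence
\begin{equation}
\label{eq:ratio}
\ratio=0\ \text{ if $C_n$ is bounded,}\qquad
\ratio=\liminf_{n\to\infty}\frac{C_n}{1+D_n}\ \text{ otherwise.}
\end{equation}
Adding or removing a finite prefix does not change $\ratio$.

\paragraph{Markov decision processes and strategies.}
An \emph{MDP} has a finite set $S$ of states and, in each state $s$, a finite non-empty set of enabled actions. Action $a$ leads from $s$ to $t$ with probability $p(s,a)(t)$. An MDP \emph{with costs} also has non-negative integers $c(s,a)$ and $d(s,a)$. Throughout, $(s,a)$ ranges over pairs with $a$ enabled in $s$.

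A \emph{strategy} maps each finite history to a distribution over the enabled actions. It is \emph{pure and memoryless} if it always plays one action $\pi(s)$ in state $s$. A strategy $\sigma$ and a start state $s_0$ define a random run $(s_0,a_0)(s_1,a_1)\dots$ with costs $c_i=c(s_i,a_i)$ and $d_i=d(s_i,a_i)$. We write $\E^\sigma_{s_0}[\ratio]$ for its expected ratio. The \emph{drift} of a function $u:S\to\mathbb R$ is
\[
\Delta u(s,a)=\sum_{t\in S}p(s,a)(t)\,u(t)-u(s).
\]
So $\Delta u(s_i,a_i)$ is the expectation of $u(s_{i+1})-u(s_i)$ given the run up to $(s_i,a_i)$.

\paragraph{Specifications, systems, and environments.}
Fix a finite input alphabet $L$ and a finite output alphabet $A$. All automata are finite, deterministic, and complete, and they read letters from $L\times A$. A \emph{safety automaton} $\cA$ accepts a word if its run visits only safe states. By redirecting transitions, we may assume that an unsafe state is never left. A \emph{cost automaton} $\cB$ carries a pair of non-negative integers on each transition. The ratio of a word is the ratio of the sequence of pairs along its run.

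A \emph{system} is a function $L^*\to A$. It is \emph{finite-state} if it is computed by a finite automaton over $L$ with an output in each state. An \emph{environment} $\cE$ is an MDP with an initial state $m_0$, in which all actions of $A$ are always enabled and each state $m$ has a label $\lambda(m)\in L$. Distinct successors of a state under the same action have distinct labels. In round $i$, the system outputs $a_i$ as a function of $l_0\dots l_{i-1}$. Then the environment moves to a state $m_{i+1}$ drawn from $p(m_i,a_i)$ and supplies $l_i=\lambda(m_{i+1})$. This produces a random word $(l_0,a_0)(l_1,a_1)\dots$.

The size $|\cdot|$ of an automaton or MDP is the length of its description. For statements on running time, probabilities are rational and all numbers are written in binary.

\paragraph{Standard facts.}
We use the following results; see~\cite{Wil} for (F1) and (F2), \cite{Nor} for (F3), and~\cite{Sch} for (F4).
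\begin{itemize}
\item[(F1)] A bounded submartingale $X_n$ converges almost surely, and $\E[\lim X_n]\ge\E[X_0]$. For a martingale, equality holds.
\item[(F2)] A martingale $X_n$ with uniformly bounded increments satisfies $X_n=o(n)$ almost surely.
\item[(F3)] In a finite Markov chain, almost surely every state that is visited infinitely often is visited with positive limiting frequency.
\item[(F4)] A feasible and bounded rational linear program has an optimal solution, and one can be computed in polynomial time.
\end{itemize}

\section{Synthesis in Probabilistic Environments}

In this section, we define the value of a system and reduce the synthesis problem to an MDP with costs. The reduction is essentially the one in~\cite{EJ11}.

\begin{defi}[Value of a system]
The \emph{value} of a system with respect to $\cA$, $\cB$, and $\cE$ is the expected ratio of the word it produces, provided that $\cA$ accepts this word with probability one. Otherwise the value is $\infty$. A system is \emph{optimal} if no system, finite-state or not, has a smaller value.
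\end{defi}

\begin{lem}[Product]
\label{lem:product}
From $\cA$, $\cB$, and $\cE$ we can construct in polynomial time an MDP $\cM$ with costs and a state $s_0$ such that
\begin{enumerate}
\item the value of every system equals $\E^\sigma_{s_0}[\ratio]$ for some strategy $\sigma$, and
\item every pure memoryless strategy $\pi$ can be turned in polynomial time into a finite-state system with value $\E^\pi_{s_0}[\ratio]$.
\end{enumerate}
\end{lem}

\begin{proof}
A state of $\cM$ is a tuple $(q,b,m,x)$, where $q$, $b$, and $m$ are states of $\cA$, $\cB$, and $\cE$, and $x$ is either $(0,0)$ or a cost pair that occurs in $\cB$. The state $s_0$ consists of the three initial states and $(0,0)$. Under action $a$, the third component moves to $m'$ with probability $p(m,a)(m')$. Both automata then read $(\lambda(m'),a)$, and $x$ becomes the cost pair of the transition taken by $\cB$. For every action, the costs $(c,d)$ in $(q,b,m,x)$ are $x$ if $q$ is safe, and $(1,0)$ otherwise.

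If the word read along a run is accepted, the costs are those of $\cB$, delayed by one step, so the run has the ratio of the word. If it is rejected, the costs are eventually $(1,0)$, so the run has ratio $\infty$. A system acts as a strategy by reading the labels of the third components, and the expected ratio of this strategy is therefore its value.

Given $\pi$, take the system with the states of $\cM$, initial state $s_0$, and output function $\pi$. On input $l$, it moves from $s$ to the successor of $s$ under $\pi(s)$ whose third component has label $l$. There is at most one such successor; if there is none, it stays in $s$. Almost surely this system tracks the state of $\cM$, so it plays $\pi$.
\end{proof}

In the next section we compute, in polynomial time, a pure memoryless strategy that minimizes the expected ratio among all strategies, together with the minimum (Theorem~\ref{thm:mdp}). Combined with Lemma~\ref{lem:product}, this proves the main theorem, which is Theorem~2 of~\cite{EJ11}.

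\begin{thm}[Synthesis]
\label{thm:synthesis}
Let $\cA$ be a safety automaton, $\cB$ a cost automaton, and $\cE$ an environment with rational probabilities. An optimal finite-state system and its value can be computed in time polynomial in $|\cA|\cdot|\cB|\cdot|\cE|$.
\end{thm}

In particular, we can decide whether a system of finite value exists. Definition~3 of~\cite{EJ11} can also be read as asking for a system of finite value whose expected ratio is minimal even among systems that violate $\cA$. To solve this version, apply Theorem~\ref{thm:synthesis} a second time with an automaton that accepts all words. Such a system exists if and only if the two values are equal and finite, and then the first system computed is one.

\section{Computing an Optimal Strategy}

In this section we fix an MDP with costs. We first read off a strategy from a linear program and show that it solves the program for all smaller values of the parameter. Then we let the parameter tend to zero and prove matching lower and upper bounds on the expected ratio.

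\subsection{Reduction to one linear program}

\begin{defi}[Linear program for an MDP]
For $\eps>0$, the program $\mathrm{LP}(\eps)$ has a real variable $v(s)$ for each state. It maximizes $\sum_s v(s)$ subject to
\begin{equation}
\label{eq:lp}
\bigl(d(s,a)+\eps\bigr)\,v(s)\;\le\;c(s,a)+\frac{1}{\eps}\,\Delta v(s,a)
\qquad\text{for all }(s,a).
\end{equation}
\end{defi}

Suppose for now that the probabilities are rational. Let $N\ge1$ be an integer that bounds all costs and is a multiple of the denominators of all probabilities. We can choose $N$ with polynomially many bits. The algorithm is as follows.
\begin{quote}
Let $\eps_0=(5N^2)^{-|S|-1}$ and compute an optimal solution of $\mathrm{LP}(\eps_0)$. In each state $s$, let $\pi(s)$ be any action for which \eqref{eq:lp} holds with equality.
\end{quote}

\paragraph{Idle-server example.}
Consider one state with two self-loops: \emph{idle} with costs $(0,0)$ and \emph{serve} with costs $(1,1)$. Idling forever has ratio $0$, and serving forever has ratio $1$. The constraints are $\eps v\le0$ and $(1+\eps)v\le1$. Thus the optimum is $v=0$, and only \emph{idle} is tight. With $d$ in place of $d+\eps$, the first constraint would be vacuous. We would get $v=1$ and could choose \emph{serve}.

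\begin{lem}[One strategy for all small $\eps$]
\label{lem:lp}
The algorithm is well defined. For each $\eps\in(0,\eps_0]$ there is a function $v_\eps:S\to[0,N/\eps]$ that satisfies \eqref{eq:lp}, with equality whenever $a=\pi(s)$. Each $v_\eps(s)$ is a rational function of $\eps$. Both $\pi$ and these rational functions can be computed in polynomial time.
\end{lem}

\begin{proof}
Let $\eps>0$, and let $v$ satisfy \eqref{eq:lp} for at least one action in each state. In a state where $v$ is largest we have $\Delta v\le0$, so $v\le c/(d+\eps)\le N/\eps$ there. If these constraints hold with equality, then in a state where $v$ is smallest we get $v\ge c/(d+\eps)\ge0$ in the same way. When $c$ is replaced by $0$, the two bounds force $v=0$. Hence, for any choice of one action per state, the corresponding equations are nonsingular, and their solution lies in $[0,N/\eps]$.

The program $\mathrm{LP}(\eps_0)$ is therefore bounded, and $v=0$ is feasible. In an optimal solution every state $s$ has a tight constraint. Otherwise we could increase $v(s)$ slightly, since this only relaxes the constraints of the other states. So $\pi$ is well defined. Let $v_\eps$ be the solution of the equations for $\pi$. Then $v_{\eps_0}$ is the computed optimum, and it remains to check the other constraints for $\eps<\eps_0$.

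The slack of \eqref{eq:lp}, multiplied by $N\eps$, is
\[
\ell_{s,a}(v)=N\bigl(\eps\,c(s,a)+\Delta v(s,a)-\eps\,(d(s,a)+\eps)\,v(s)\bigr).
\]
This is an affine form in $v$ whose $|S|+1$ coefficients are integer polynomials in $\eps$. Call the sum of the absolute values of the coefficients of a polynomial its \emph{norm}. The norms of these $|S|+1$ polynomials add up to at most $N(2N+3)\le5N^2$.

Let $T(\eps)$ be the nonsingular matrix of the linear parts of the forms $\ell_{t,\pi(t)}$, $t\in S$. Fix $(s,a)$, and let $\Phi(\eps)$ be the determinant whose rows are the forms $\ell_{t,\pi(t)}$ followed by $\ell_{s,a}$, with the constant terms in the last column. Adding $v_\eps(t)$ times column $t$ to the last column, for every $t$, shows that
\[
\Phi(\eps)=\det T(\eps)\cdot\ell_{s,a}(v_\eps).
\]
The norm is submultiplicative, so the integer polynomial $\Phi$ has norm at most $(5N^2)^{|S|+1}=1/\eps_0$. Suppose $\Phi$ is not the zero polynomial, and let $k$ be the degree of its lowest term. For $0<\eps\le\eps_0$ this term has absolute value at least $\eps^k$, while the others contribute at most $(1/\eps_0-1)\,\eps^{k+1}<\eps^k$. So $\Phi$ has no root in $(0,\eps_0]$. Consequently, the continuous function $\eps\mapsto\ell_{s,a}(v_\eps)$ vanishes either everywhere or nowhere on $(0,\eps_0]$. It is non-negative at $\eps_0$, hence on the whole interval.

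Finally, $\eps_0$ has polynomially many bits, so (F4) gives $\pi$ in polynomial time. By Cramer's rule, $v_\eps(s)$ is a quotient of two determinants that are integer polynomials of degree at most $2|S|$. We compute them by interpolation at $\eps=1,\dots,2|S|+1$.
\end{proof}

Apart from the running time, the lemma also holds for arbitrary real probabilities. Let $N\ge1$ bound the costs. Only finitely many polynomials $\Phi$ arise from all choices of $\pi$ and $(s,a)$, and it suffices to take $\eps_0>0$ below all positive roots of the nonzero ones.

\subsection{From discounted values to ratios}

Since $v_\eps(s)$ is a rational function with values in $[0,N/\eps]$, there are $f,g:S\to\mathbb R$ with $f\ge0$ such that $v_\eps=f/\eps+g+O(\eps)$ as $\eps\to0$. We define
\[
V(s)=\lim_{\eps\to0}v_\eps(s)=
\begin{cases}
\infty&\text{if }f(s)>0,\\
g(s)\ge0&\text{if }f(s)=0.
\end{cases}
\]

We use the constraints \eqref{eq:lp} in two ways. First, we multiply by $\eps$ and insert the expansion. This gives
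\begin{equation}
\label{eq:expand}
d(s,a)f(s)\;\le\;\frac1\eps\,\Delta f(s,a)+\Delta g(s,a)+O(\eps),
\qquad\text{with equality if }a=\pi(s).
\end{equation}

Second, we fix $\eps\in(0,\eps_0]$ and sum along a run under an arbitrary strategy. The sequence
\[
v_\eps(s_n)-v_\eps(s_0)-\sum_{i<n}\Delta v_\eps(s_i,a_i)
\]
is a martingale with bounded increments. By (F2), the drifts add up to $o(n)$. Hence, almost surely,
\begin{equation}
\label{eq:sum}
\sum_{i<n}(d_i+\eps)\,v_\eps(s_i)\;\le\;C_n+o(n),
\qquad\text{with equality under }\pi.
\end{equation}
Below, $\eps$ tends to $0$ along the sequence $\eps_0/j$. Almost surely, \eqref{eq:sum} holds for all these values at once.

\begin{lem}[No strategy does better than $V$]
\label{lem:lower}
For every strategy $\sigma$ and every state $s_0$, we have $\E^\sigma_{s_0}[\ratio]\ge V(s_0)$.
\end{lem}

\begin{proof}
Let $I$ be the set of states that the run visits infinitely often, and let $r=\min_{t\in I}v_\eps(t)$. The run eventually stays in $I$, so \eqref{eq:sum} gives
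\[
C_n\;\ge\;rD_n+r\eps n-o(n).
\]
If $r>0$, then $C_n\to\infty$ and $C_n\ge r(1+D_n)$ for all large $n$. So $\ratio\ge r$ by \eqref{eq:ratio}, and this is trivially true if $r=0$. Letting $\eps\to0$, we obtain $\ratio\ge\min_{t\in I}V(t)$ almost surely.

By \eqref{eq:expand}, every pair $(s,a)$ has either $\Delta f(s,a)>0$, or $\Delta f(s,a)=0$ and $\Delta g(s,a)\ge0$. Thus, for all large $K$, the function $w=Kf+g$ has non-negative drift everywhere, and $w(s_n)$ is a bounded submartingale. By (F1) it converges almost surely. Its limit equals $w(t)$ for every $t\in I$. Since $w\le V$, the limit is at most $\min_{t\in I}V(t)\le\ratio$. Therefore
\[
\E^\sigma_{s_0}[\ratio]\;\ge\;w(s_0)=Kf(s_0)+g(s_0),
\]
and the right-hand side tends to $V(s_0)$ as $K\to\infty$.
\end{proof}

\begin{lem}[The strategy $\pi$ achieves $V$]
\label{lem:upper}
For every state $s_0$, we have $\E^\pi_{s_0}[\ratio]\le V(s_0)$.
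\end{lem}

\begin{proof}
We may assume that $s_0$ lies in $Z=\{s: f(s)=0\}$, since otherwise $V(s_0)=\infty$. For the actions of $\pi$, equality in \eqref{eq:expand} gives $\Delta f=0$ and $\Delta g=d\cdot f$. As $f\ge0$, the first identity shows that the run never leaves $Z$. The second then shows that $g(s_n)$ is a bounded non-negative martingale. By (F1) it converges almost surely to some $G\ge0$ with $\E^\pi_{s_0}[G]=g(s_0)=V(s_0)$. Because $S$ is finite, $g(s_n)=G$ for all large $n$. It suffices to show that $\ratio\le G$ almost surely.

Let $\eta=\max_{t\in Z}|v_\eps(t)-g(t)|$, which tends to $0$ with $\eps$. Equality in \eqref{eq:sum} gives $C_n\le(G+\eta)(D_n+\eps n)+o(n)$. Since $D_n\le Nn$, it follows that
\[
\limsup_{n\to\infty}\frac{C_n-GD_n}{n}\;\le\;G\eps+\eta\,(N+\eps).
\]
Letting $\eps\to0$, we obtain $C_n\le GD_n+o(n)$.

If $C_n$ is bounded, then $\ratio=0\le G$. Otherwise some state $t$ with $c(t,\pi(t))>0$ is visited infinitely often, so $\liminf C_n/n>0$ by (F3). The error $o(n)$ is then $o(C_n)$. Hence $(1-o(1))\,C_n\le GD_n$, and $\ratio\le G$ by \eqref{eq:ratio}.
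\end{proof}

\begin{thm}[Optimal strategies for ratio objectives]
\label{thm:mdp}
Every finite MDP with non-negative integer costs has a pure memoryless strategy that minimizes the expected ratio from every state, among all strategies. If the probabilities are rational, such a strategy and the optimal values in $\mathbb Q\cup\{\infty\}$ can be computed in polynomial time.
\end{thm}

\begin{proof}
Lemmas~\ref{lem:lower} and~\ref{lem:upper} show that $\pi$ is optimal and has value $V$. Lemma~\ref{lem:lp} computes $\pi$ and the rational functions $v_\eps(s)$. The limit $V(s)$ is read off from the lowest-order terms of the numerator and the denominator.
\end{proof}

This completes the proof of Theorem~\ref{thm:synthesis}.

\section{Conclusions and Future Work}

We have shown that one discounted linear program solves the average-case synthesis problem for safety specifications and ratio objectives. The same argument proves that pure memoryless strategies suffice, identifies the optimal value, and bounds the running time.

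The price of this simplicity is the parameter $\eps_0$. It has polynomially many bits but is exponentially small, so the program should be solved in exact arithmetic. The time bound is polynomial in the length of the input. We do not claim that it is strongly polynomial, or that the method is faster in practice than a decomposition into end components. It would be interesting to know how large $\eps_0$ can be taken on typical synthesis instances.

\end{document}
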